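# Convergence rates for on-line smooth change-point estimation with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a change in the mean of $n$ Gaussian signals of dimension $d$, by randomized procedures that read the data once and keep $M$ bits. The noise level $\sigma$ is known, the means are polynomially bounded, and the change is away from the edges. The jump has norm at least $\Delta$, with $\Delta\le\sigma$, on the first $T$ coordinates. Sobolev classes reduce to this case.

We find the minimax rate at a fixed confidence level. It is sharp up to constants when $M\gtrsim T\ln(nd)$, and up to a logarithmic factor when $M\gtrsim\ln(nd)$. In particular, if $n\Delta^2\ge\sigma^2T$ and $\ln(nd)\le\sqrt T$, then $T^{3/2}$ bits are necessary and sufficient, in order of magnitude, to reach the unconstrained rate. Two passes need only $O(T\ln(nd))$ bits.

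We also give an adaptive procedure. It costs logarithmic factors in the memory and in the smallest admissible jump.

## 1 Introduction

### 1.1 On-line and off-line smoothing

Fischer and Picard (2018) estimate a change-point in a sequence of high-dimensional signals by keeping $T$ coordinates of each signal and applying $k$-means. Up to a logarithm, their estimator attains the rate of Korostelev and Lepski (2008),
$$\Psi=\frac{\sigma^2}{n\Delta^2}\Big(1\vee\frac{\sigma^2T}{n\Delta^2}\Big).$$
They select $T$ off-line, from all the signals. Their fourth question is whether on-line smoothing, done signal by signal, can perform as well. By comparing bandwidths, they argue that individually tuned smoothers lose a power of $n$.

A negative answer for *all* on-line methods requires a measure of how much the data are reduced, since an invertible smoother loses nothing. We count the bits that are kept. We also allow a method to update its summary in any way when a signal arrives. This leads to three questions.

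1. What is the best accuracy attainable in one pass with $M$ bits?
2. How much memory does the off-line rate require, and what does a preliminary pass save?
3. Can the optimal reduction be made without knowing the regularity?

Storage is a central concern in sequential change-point analysis. The methods of Chen, Wang and Samworth (2022, 2024) store $O(d^2\ln d)$ numbers. They give confidence intervals whose length is, up to logarithms, the detection delay. Moen (2025) obtains nearly optimal delays with $O(d\ln n)$ numbers. In high dimension, however, the detection delay can exceed the off-line estimation error by a factor $\sqrt d$. These results therefore leave the first two questions open.

Lower bounds under memory or communication constraints are known for estimating a mean (Braverman et al., 2016; Wu, Wang and Deng, 2026). They are also known for testing (Acharya, Canonne and Tyagi, 2020; Szabó, Vuursteen and van Zanten, 2023; Garg et al., 2026; arXiv:2612.42591). We know of no published memory lower bound for estimating the change-point in the present model.

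### 1.2 Main results and organization of the paper

Section 2 gives the model and the minimax rate. Suppose that $\Delta\le\sigma$ and $n\Delta^2\ge\sigma^2T$, the latter being the condition under which $\Psi=\sigma^2/(n\Delta^2)$. The on-line rate is then $\Psi$ multiplied by the following factor.

| Memory | $M\le T$ | $T\le M\le T^{3/2}$ | $M\ge T^{3/2}$ |
|---|---|---|---|
| Factor | $TM^{-3/4}$ | $T^{3/4}M^{-1/2}$ | $1$ |

The lower bound holds for all $M\ge1$. The upper bound matches it for $M\gtrsim T\ln(nd)$, and is within a factor $(\ln nd)^{3/4}$ for $M\gtrsim\ln(nd)$. Thus a memory that suffices for the optimal rate in two passes loses about $T^{1/4}$ in one pass. We also treat weaker jumps, Sobolev classes, and strictly signal-by-signal smoothing.

Section 3 describes the procedure and its adaptive version. The proofs are in Section 4, and Section 5 collects standard inequalities.

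## 2 Change-point model – On-line procedures

### 2.1 Model and conditions

Let $n\ge8$ and $\ell=\ln(nd)$. We observe
$$Y_i=\theta^-\mathbf 1_{\{i\le\nu\}}+\theta^+\mathbf 1_{\{i>\nu\}}+\eta_i,\qquad 1\le i\le n,$$
where the $\eta_i$ are i.i.d. $\mathcal N(0,\sigma^2I_d)$, $\sigma$ is known, and $\nu=n\tau$ is an integer. We write $y(T)$ for the first $T$ coordinates of $y$.

**Condition [Edge-out].** We have $\varepsilon<\tau<1-\varepsilon$ for a fixed $\varepsilon\in(0,1/4]$.

**Condition [Bounded].** We have $\|\theta^\pm\|\le\sigma nd$. This serves only to store a sum in $O(\ell)$ bits.

Let $\mathcal C(T,\Delta)$ be the set of parameters satisfying both conditions and $\|(\theta^+-\theta^-)(T)\|\ge\Delta$. Throughout, $1\le T\le d$ and $0<\Delta\le\sigma$.

### 2.2 On-line procedures

Let $\omega$ be a random string, independent of the data, which can be read at any time and is not counted as memory. An *on-line procedure with $M$ bits* has the form
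$$S_i=f_i(S_{i-1},Y_i,\omega)\in\{0,1\}^M,\qquad \hat\tau=f(S_n,\omega),$$
with $S_0$ fixed and arbitrary measurable maps.

A *two-pass procedure* is the same kind of recursion run on $Y_1,\dots,Y_n,Y_1,\dots,Y_n$. A *signal-by-signal procedure* keeps a $B$-bit summary $f_i(Y_i,\omega)$ of every signal, and computes $\hat\tau$ from these summaries and $\omega$.

### 2.3 The minimax rate

For $M\ge1$, define
$$D(M)=\frac{\sigma^2T}{n\Delta^2\sqrt{M\wedge T}},\qquad \Phi(M)=\Psi\vee\sqrt{\Psi\,D(M)\,\frac TM}.$$
The function $\Phi$ is nonincreasing, and $\Phi(M/\lambda)\le\lambda^{3/4}\Phi(M)$ for $1\le\lambda\le M$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $M\ge1$ and every on-line procedure with $M$ bits,*
$$\sup_{\mathcal C(T,\Delta)}P\Big(|\hat\tau-\tau|\ge c\,(\Phi(M)\wedge1)\Big)\ge\frac14 .$$

Fix $\alpha\in(0,1)$. We say that a procedure *attains the rate* $\varphi$ if
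$$\sup_{\mathcal C(T,\Delta)}P(|\hat\tau-\tau|>\kappa\varphi)\le\alpha,$$
where $\kappa$ depends only on $\alpha$ and $\varepsilon$.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds, for procedures that may depend on $T,\Delta,\alpha,\varepsilon$.*

1. *If $M\ge C_0T\ell$, an on-line procedure with $M$ bits attains $\Phi(M)$.*
2. *If $M\ge C_0\ell$, an on-line procedure with $M$ bits attains $\Phi(M/\ell)$, which is at most $\ell^{3/4}\Phi(M)$.*
3. *A two-pass procedure with $C_0T\ell$ bits attains $\Psi$.*

**Remark 1.**

1. The formula for $\Phi$ has a simple reading. The direction of the jump can be learned only after the change, and the change goes unnoticed for about $nD(M)$ steps. These signals must be summarized before the useful direction is known. With room for $M/T$ vectors, one can keep sums over blocks of relative length $D(M)T/M$. The second term of $\Phi$ is the geometric mean of this length and $\Psi$.

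2. Suppose that $n\Delta^2\ge\sigma^2\sqrt T$, and put
$$M^*=\sqrt T\,\Big(T\wedge\frac{n\Delta^2}{\sigma^2}\Big).$$
Then $\Phi(M)=\Psi$ for $M\ge M^*$, and $\Phi(M)\ge\Psi\sqrt{M^*/M}$ otherwise. When $\Psi\to0$, the off-line rate therefore requires order $M^*$ bits, and order $M^*\vee T\ell$ bits suffice.

3. We do not determine the exact logarithmic factor for $M<C_0T\ell$. Also, our bounds hold at a fixed confidence level, whereas those of Fischer and Picard hold with probability $1-n^{-\gamma}$.

The next result treats their question in its most literal form.

**Proposition 1.** *For signal-by-signal procedures with $B\ge1$ bits per signal, the bound of Theorem 1 holds with $\Psi\,(1\vee T/B)$ in place of $\Phi(M)$. If $B\ge C_0\ell$, such a procedure attains $\Psi\,(1\vee T\ell/B)$.*

### 2.4 Consequences for Sobolev classes

Let
$$\Theta(s,L)=\Big\{\theta\in\mathbb R^d:\ \sup_{K\ge1}K^{2s}\sum_{j\ge K}\theta_j^2\le L^2\Big\}.$$
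Let $\mathcal S(s,L,\Delta)$ be the set of parameters satisfying [Edge-out], $\theta^\pm\in\Theta(s,L)$ and $\|\theta^+-\theta^-\|\ge\Delta$.

**Corollary 1.** *Assume $\Delta\le\sigma\wedge L/2$ and $L\le\sigma nd$, and set $T=d\wedge\lceil(L/\Delta)^{1/s}\rceil$. Theorems 1 and 2, Proposition 1, and Theorem 3 below hold with $\mathcal S(s,L,\Delta)$ in place of $\mathcal C(T,\Delta)$. The constants may also depend on $s$.*

**Remark 2.**

1. The critical gap of Fischer and Picard is $\Delta^2\asymp\sigma^2T_s/n$, where $T_s=(nL^2/\sigma^2)^{1/(1+2s)}$. Suppose that $T_s\le n\wedge d$. At this gap the off-line rate takes $O(T_s\ell)$ bits in two passes, and at least order $T_s^{3/2}$ bits in one.

2. A smoother tuned to a single signal keeps about $T_s\,n^{-1/(1+2s)}$ coefficients. Allow it $O(\ell)$ bits for each. By Proposition 1, every signal-by-signal method with this budget loses a factor of order at least $n^{1/(1+2s)}/\ell$ at the critical gap. This proves the polynomial loss they predicted.

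3. By (1) below, $\Phi(M)\to0$ exactly when $D(M)\to0$. For $L=1$ and large $d$, this means
$$\Delta^2\gg\Big(\frac{\sigma^2}n\Big)^{\frac{4s}{1+4s}}\vee\Big(\frac{\sigma^2}{n\sqrt M}\Big)^{\frac{2s}{1+2s}}.$$
A threshold of this form is already known in distributed testing with shared randomness (Szabó, Vuursteen and van Zanten, 2023). Our main contribution is the accuracy attainable above it.

## 3 The procedure and the adaptive choice of $T$

The procedure uses several known devices: Gaussian sample cloning (Nemirovski, 2000), local tests on a grid (Pilliat, Carpentier and Verzelen, 2020), projection on an estimated direction (Wang and Samworth, 2018), and subtractive dithering (Schuchman, 1964).

### 3.1 Surrogate data

Draw independent standard Gaussian vectors $W_i^1,\dots,W_i^4$ in $\mathbb R^d$, with average $\bar W_i$, and put
$$\tilde Y_i^c=\frac{Y_i}{2\sigma}+W_i^c-\bar W_i,\qquad c=1,\dots,4.$$
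These vectors have covariance $I_d$ and are uncorrelated. The four sequences are therefore independent, and we call them *copies*.

For $k\le T$, let $\Pi$ be a uniformly random $k\times T$ matrix with orthonormal rows, and set $Z_i^c=\Pi\tilde Y_i^c(T)$. Given $\Pi$, each sequence $Z^c$ has standard Gaussian noise and jump
$$\delta'=\Pi(\theta^+-\theta^-)(T)/(2\sigma).$$
Write $\bar Z_I^c$ for the average over a time interval $I$. For disjoint intervals, $\mathrm{Test}(I,I',y)$ *fires* if
$$\frac{\|\bar Z^1_{I'}-\bar Z^1_I\|^2}{1/|I|+1/|I'|}>k+2\sqrt{ky}+2y .$$

### 3.2 One run

A run has parameters $T$, $k$, two powers of two $h$ and $J$, and a level $x\ge1$. Time is cut into blocks of length $h$, and each block into sub-blocks of length $b=1\vee h/J$.

**Buffer.** Let $V$ be the sum of $Z_i^4$ over a sub-block. Let $q$ be the nearest integer vector to $V/\sqrt b+U$, where $U$ is uniform on $[-\frac12,\frac12]^k$ and read from $\omega$. We keep the vectors $q$ of the current block and of the three preceding ones. The decoded sum is
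$$\sqrt b\,(q-U)=V+\sqrt b\,U'.$$
Given the data, the vectors $U'$ are independent and uniform on the same cube.

**Slot.** There is one slot, initially empty. At each multiple $t\ge4h$ of $h$, we do the following in order.

- Suppose that the slot holds an interval $[a,a']$ and that $t=a'+2^jh$ for an integer $j\ge0$. Perform the *confirmation test* $\mathrm{Test}((0,a],(a',t],x+j)$, and empty the slot unless it fires.
- If the slot is empty, perform the *entry test* $\mathrm{Test}((t-3h,t-2h],(t-h,t],x)$. If it fires, store $[a,a']=[t-3h,t]$ and the corresponding vectors $q$.

Confirmation tests remove false alarms quickly. This allows $x$ to be a constant, which is why Theorem 2(1) has no logarithmic loss.

**Estimation.** At time $n$, let $u$ be the unit vector in the direction of $\bar Z^2_{(a',n]}-\bar Z^2_{(0,a]}$. Set
$$\hat\mu^-=\langle u,\bar Z^3_{(0,a]}\rangle,\qquad\hat\mu^+=\langle u,\bar Z^3_{(a',n]}\rangle,\qquad\hat r=\hat\mu^+-\hat\mu^-.$$
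For sub-block boundaries $t\le t'$ in $[a,a']$, let $H(t,t')$ be the inner product of $u$ with the decoded sum over $(t,t']$. Let $\tilde t$ be a boundary minimizing
$$A(t)=H(a,t)-(t-a)(\hat\mu^-+\hat\mu^+)/2 .$$
Put $t_-=(\tilde t-b)\vee a$ and $t_+=(\tilde t+b)\wedge a'$. Then $\hat\nu=n\hat\tau$ is the point of $[t_-,t_+]$ closest to
$$t_+-\frac{H(t_-,t_+)-(t_+-t_-)\hat\mu^-}{\hat r}.$$
If any of these quantities is undefined, we output $\hat\tau=1/2$.

### 3.3 Adaptive choice of $T$

Let $K=\lfloor M/(C_1\ell^3)\rfloor$ for a large absolute constant $C_1$, and let $x=3\ell$. We make one run for each $T$ of the form $2^j\wedge d$ and each power of two $h\le n$. Each run has $k=T\wedge K$, and $J$ is the largest power of two not exceeding $K/k$. All runs use the same copies $\tilde Y^c$.

For a run ending with a full slot, put
$$v=\frac1a+\frac1{n-a'},\qquad\zeta=\sqrt{2xv}.$$
Call the run *admissible* if $a\wedge(n-a')\ge4xh$ and $\hat r\ge14\zeta$. We output the estimate of an admissible run minimizing $\hat r^{-2}+\sqrt b/\hat r$, or $1/2$ if there is none. This procedure depends only on $n,d,\sigma$ and $M$.

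**Theorem 3.** *Let $M\ge C_1\ell^4$. The procedure is on-line with $M$ bits. For every $\alpha$ and $\varepsilon$ there is $c_0>0$ such that it attains the rate $\Phi(M/\ell^4)$ on every class $\mathcal C(T,\Delta)$ for which $\Phi(M/\ell^4)\le c_0\ell^{-4}$.*

## 4 Proofs

For $1\le k\le T$, direct substitution gives
$$\Psi_k:=\Psi\,\frac Tk=\frac{D(k)}{\sqrt k}\vee D(k)^2.\tag{1}$$
Consequently,
$$\Phi(K)\le1\ \text{ and }\ k=T\wedge K\quad\Longrightarrow\quad D(K)^2\le\Psi_k\le\Phi(K).\tag{2}$$
This is immediate for $K\ge T$. For $K<T$, we have $\Phi(K)^2\ge\Psi_KD(K)\ge D(K)^3$. Thus $D(K)\le1$, so $\Psi_K\le D(K)$ and $\Psi_K\le\Phi(K)$.

We write KL for Kullback–Leibler divergence, TV for total variation distance, and $I(\cdot\,;\cdot)$ for mutual information. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ freely.

### 4.1 Proof of Theorem 1

The idea is to replace the signals near the change by pure noise that is slightly correlated with the jump. The law of the memory state then no longer depends on the change-point, and its $M$ bits must be shared among all candidate locations.

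The following lemma shows that an on-line procedure cannot detect this replacement. It is a bounded-memory analogue of the finite de Finetti comparisons of Diaconis and Freedman (1987). For $M\ll T$, it applies even when the raw data would distinguish the two models.

**Lemma 1.** *Let $0<\gamma\le1/4$ and $\gamma t\le1/2$. Feed $\xi_1,\dots,\xi_t\in\mathbb R^T$ to a deterministic recursion with at most $2^M$ states, whose initial state is independent of the inputs. Let $P$ be the law of the final state for independent standard Gaussian inputs. Let $Q$ be its law for centered Gaussian inputs with covariance $(I_t-\gamma\mathbf 1\mathbf 1^\top)\otimes I_T$. Then*
$$\mathrm{KL}(Q,P)\le2\gamma^2t^2(M\wedge T)+tT\gamma^2/2 .$$

*Proof.* Let $K_i$ be the divergence between the two laws of the $i$th state $S_i$, so that $K_0=0$. For standard inputs, $\xi_i$ is independent of $S_{i-1}$. Data processing and the chain rule give
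$$K_i\le K_{i-1}+I(\xi_i;S_{i-1})+\mathrm{KL}\big(\mathcal N(0,(1-\gamma)I_T),\mathcal N(0,I_T)\big),$$
where the information is computed for the correlated inputs. The last term equals $\frac T2(-\gamma-\ln(1-\gamma))\le T\gamma^2/2$.

For the correlated inputs, $\xi_i$ depends on the past only through $V=\sum_{j<i}\xi_j$. Their squared coordinatewise correlation is
$$\rho_i^2=\frac{\gamma^2(i-1)}{(1-\gamma)(1-\gamma(i-1))}\le4\gamma^2(i-1)\le\frac12 .$$
Lemma 5 in the Appendix gives $I(\xi_i;S_{i-1})\le\rho_i^2M$. We also have
$$I(\xi_i;S_{i-1})\le I(\xi_i;V)=-\tfrac T2\ln(1-\rho_i^2)\le\rho_i^2T.$$
Summing over $i$ proves the lemma. ∎

We now prove the theorem. Take $\sigma=1$, $\theta^-=0$, and $\theta^+=\delta$ supported on the first $T$ coordinates. The remaining coordinates are noise and can be included in $\omega$. Put $n_0=\lfloor n/2\rfloor$, $n'=n-n_0$ and $m_0=n\Psi$. All change-points below lie in $[n_0-n/8,n_0]$, so [Edge-out] holds.

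We use the two-point principle. If two models have change-points $m$ apart and their laws are within total variation $\beta$, then the two probabilities of $\{|\hat\nu-\nu|\ge m/2\}$ sum to at least $1-\beta$.

**Step 1: a fixed jump.** Take $\|\delta\|=\Delta$ and the change-points $n_0$ and $n_0-m$, where $m=\lfloor\Delta^{-2}\wedge n/8\rfloor\ge1$. The divergence is $m\Delta^2/2\le1/2$. Under one of the two models, the error is therefore at least $m/2$ with probability at least $1/4$.

This proves the theorem for $T<800$, since then $\Phi(M)\wedge1\le C((n\Delta^2)^{-1}\wedge1)$. It also covers any case below in which an integer $m$ defined by a floor is zero.

Assume now $T\ge800$. Give $\delta$ the prior $\mathcal N(0,\gamma I_T)$ with $\gamma=2\Delta^2/T$. By Chebyshev's inequality, $\Delta\le\|\delta\|\le2\Delta$ except with probability $8/T\le0.01$. It thus suffices to obtain a Bayes error probability of at least $3/8$. Note that
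$$2\gamma\wedge n\gamma^2=\frac4{Tm_0}.\tag{3}$$

**Step 2: the term $\Psi$.** Compare $n_0-m$ with $n_0$, where $m=\lfloor m_0/32\wedge n/8\rfloor$. Given the last $n'$ signals, $\delta$ has law $\mathcal N(\mu,\gamma'I_T)$, with $\gamma'\le\gamma$ and $E\|\mu\|^2\le T(\gamma\wedge n\gamma^2)$. The divergence between the two laws of the whole sample is
$$\tfrac12\Big[mE\|\mu\|^2+T\big(m\gamma'-\ln(1+m\gamma')\big)\Big]\le mT(\gamma\wedge n\gamma^2)\le\frac{4m}{m_0}\le\frac18 .$$
Hence $\mathrm{TV}\le1/4$. This gives the lower bound $c(\Psi\wedge1)$ for all estimators, with or without a memory constraint.

**Step 3: an auxiliary model.** Set
$$w_0=\frac{n(D(M)\wedge1)}{500},\qquad m=\Big\lfloor w_0\wedge\frac1{20}\sqrt{\frac{m_0w_0T}M}\Big\rfloor,\qquad w=m\Big\lfloor\frac{w_0}m\Big\rfloor.$$
Then $w_0/2\le w\le w_0$. Condition on $\omega$ and on the signals up to time $n_0-w$. Write $X_i=Y_{n_0+1-i}(T)$ for $1\le i\le w$, and let $S$ be the state at time $n_0$. It is a fixed function of $X=(X_1,\dots,X_w)$.

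Let $Z\in\mathbb R^T$ be the mean of the last $n'$ signals. By sufficiency, $\hat\nu$ is a randomized function of $(S,Z)$. For $t\in\{0,m,\dots,w\}$, let $P_t$ be the law of $(S,Z)$ when $\nu=n_0-t$. In that model, exactly $X_1,\dots,X_t$ are shifted by $\delta$.

Define another law $Q_t$ of $(S,Z)$ as follows. The $X_i$ are i.i.d. $\mathcal N(0,I_T)$, and
$$\delta=\gamma\sum_{i\le t}X_i+\sqrt{\gamma-\gamma^2t}\;N,\qquad Z=\delta+N'/\sqrt{n'},$$
where $N$ and $N'$ are further independent standard Gaussian vectors.

Under this construction $\delta$ is again $\mathcal N(0,\gamma I_T)$, and $\mathrm{Cov}(X_i,\delta)=\gamma I_T$ for $i\le t$. Given $\delta$, the vectors $X_i-\delta$, $i\le t$, are therefore centered with covariance $(I_t-\gamma\mathbf 1\mathbf 1^\top)\otimes I_T$. The vectors $X_i$ with $i>t$ are read first, and are independent standard noise in both models. In both models, $Z$ given $(\delta,X)$ has law $\mathcal N(\delta,I_T/n')$.

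Apply Lemma 1 conditionally on $\delta$, numbering the inputs $X_i-\delta$ in their order of arrival. Since $\gamma w\sqrt{M\wedge T}\le2/500$ and $T\gamma\le2$, we obtain
$$\mathrm{KL}(Q_t,P_t)\le\frac8{500^2}+\frac2{500},\qquad\text{so that}\qquad\mathrm{TV}(Q_t,P_t)\le\frac1{20}.\tag{4}$$

**Step 4: sharing the memory.** The pair $(X,S)$ has the same law in all the auxiliary models. Fix $t<w$, and put
$$G=(X_1,\dots,X_t),\qquad V=\sum_{t<i\le t+m}X_i,\qquad U=Z-\gamma\sum_{i\le t}X_i .$$
Let $v=\gamma-\gamma^2t+1/n'$, so that $v\ge\gamma/2+1/n$.

In the model defining $Q_t$, the vector $U$ is $\mathcal N(0,vI_T)$ and independent of $X$. In the model defining $Q_{t+m}$, it has the same marginal law, but equals $\gamma V$ plus independent noise. In this second model $U$ is independent of $G$. By (3), its squared correlation with $V$ is
$$\frac{\gamma^2m}v\le\frac{4m}{Tm_0}.$$
The vector $Z$ is a function of $(G,U)$. Data processing, followed by Lemma 5 conditionally on $G$, gives
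$$\mathrm{KL}(Q_{t+m},Q_t)\le I(U;S,G)=I(U;S\mid G)\le\frac{4m}{Tm_0}\,I(X_{t+1},\dots,X_{t+m};S\mid G).$$
By the chain rule, the last informations sum over $t$ to $I(X;S)\le M$. The average divergence over the $w/m$ consecutive pairs is thus at most
$$\frac{4m^2M}{Tm_0w}\le\frac1{50}.$$
By (4), Pinsker's inequality and Jensen's inequality, the average of $\mathrm{TV}(P_t,P_{t+m})$ is at most $1/5$.

Apply the two-point principle to each pair. Average over the pairs, and then over the variables on which we conditioned. For some $t$, the Bayes probability of $\{|\hat\nu-\nu|\ge m/2\}$ is at least $2/5$.

**Conclusion.** With $D'=D(M)\wedge1$, we have proved lower bounds of orders
$$\Psi\wedge1\qquad\text{and}\qquad D'\wedge\sqrt{\Psi D'T/M}.$$
If $D(M)\le1$, then (1) gives $\Psi T/M\le D(M)$, so the second bound is the second term of $\Phi(M)$. If $D(M)>1$, then (1) gives $\Psi T/(M\wedge T)>1$, so one of the two bounds equals $1$. ∎

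### 4.2 Three lemmas on one run

**Lemma 2.** *A run can be implemented with $Ck(J+\ell)$ bits, where $C$ is absolute. This adds at most $C(nd)^{-2}$ per run to the error probabilities below.*

*Proof.* Apart from the vectors $q$, a run needs a bounded number of time indices and the partial sums of $Z^1,\dots,Z^4$ at a bounded number of times. These times are the present, the start of the current sub-block, the last four multiples of $h$, and $a$ and $a'$.

Put $\varpi=(nd)^{-3}$. Replace each coordinate $y$ of $Z_i^c$ by $\varpi(\lfloor y/\varpi\rfloor+U)$, with a fresh uniform variable $U\in[0,1]$ read from $\omega$. Since these variables can be read again, only sums of the integers $\lfloor y/\varpi\rfloor$ need to be stored. Each sum takes $O(\ell)$ bits if all $|y|\le nd$. By [Bounded], this fails with probability at most $C(nd)^{-2}$.

The replacement averages a unit-variance Gaussian density over cells of width $\varpi$. It changes the law of one coordinate by at most $\varpi$ in total variation, and that of one copy by at most $nk\varpi\le(nd)^{-2}$. The four copies remain independent. Every estimate below concerns one copy in one run, given the other copies. We may therefore argue with the exact Gaussian laws.

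In each block, store the first vector $q$ and the successive differences. Use a prefix code spending $O(\ln(2+|j|))$ bits on the integer $j$. The first vector, and the at most two differences affected by the change, cost $O(k\ell)$ bits.

In the other differences the means cancel. They cost $O(kJ+\|N\|_1)$ bits, where $N$ is a standard Gaussian vector of dimension at most $kJ$. By Lemma 6,
$$\|N\|_1\le kJ+\|N\|^2\le C(kJ+\ell)$$
except with probability $(nd)^{-3}$. There are at most $n$ blocks, and at most seven are held at once. The run is abandoned if any size bound is exceeded. ∎

**Lemma 3.** *Given $\Pi$, suppose that $\|\delta'\|\ge g$ and*
$$\frac{84x\sqrt k}{\varepsilon g^2}\le h\le\frac{\varepsilon n}6 .$$
*With probability at least $1-10e^{-x}$, the slot ends with an interval $[a,a']$ containing $\nu$. In that case $a\wedge(n-a')\ge\varepsilon n/2$.*

*Proof.* All tests performed up to time $\nu$ compare equal means. An interval entered at a time $t$ with $0\le\nu-t<h$ has fired its entry test, and there is at most one such $t$.

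Suppose instead that $2^jh\le\nu-t<2^{j+1}h$ and that the interval is still held at time $\nu$. It has then fired confirmation test $j$. There are at most $2^j$ such times $t$. By Lemma 6, the slot is full at time $\nu$ with probability at most
$$e^{-x}+\sum_{j\ge0}2^je^{-x-j}\le5e^{-x}.$$

Let $t_1$ be the first multiple of $h$ larger than $\nu$. The intervals proposed at $t_1$ and $t_1+h$ both contain $\nu$. Any proposed interval containing $\nu$ satisfies $a\wedge(n-a')\ge\varepsilon n-3h\ge\varepsilon n/2$.

The entry test at $t_1+h$ compares a block before the change with a block after it. Its noncentrality is at least $hg^2/2\ge21x\sqrt k$. For either interval, confirmation test $j$ is performed only if $2^jh\le n$. Its noncentrality is at least
$$\frac{g^2(a\wedge2^jh)}2\ge\frac{\varepsilon2^jhg^2}4\ge21(x+j)\sqrt k .$$
By Lemma 6, all these tests fire except with probability $e^{-x}+2\sum_je^{-x-j}\le5e^{-x}$. If they do, and the slot was empty at time $\nu$, one of the two intervals enters it and stays. ∎

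Next, condition on the matrices $\Pi$ and on copies 1 to 3, and suppose that $\nu\in[a,a']$. Let $\mu^-$ and $\mu^+$ be the means of $\langle u,Z_i^4\rangle$ before and after the change. Put $r=\mu^+-\mu^-=\langle u,\delta'\rangle$ and $e^\pm=\hat\mu^\pm-\mu^\pm$.

**Lemma 4.** *Let $z\ge1$. If $r>0$ and $|e^\pm|\le(r/12)\wedge(z/\sqrt b)$, then with conditional probability at least $1-8e^{-z^2}$,*
$$|\tilde t-\nu|\le b\vee\frac{Cz^2}{r^2},\qquad|\hat\nu-\nu|\le C\Big(\frac{z^2}{r^2}+\frac{z\sqrt b}r\Big).$$

*Proof.* The noise terms $N$ of $H$ on different sub-blocks are independent. Each is the sum of an $\mathcal N(0,b)$ variable and $\sqrt b\langle u,U'\rangle$, so $Ee^{\lambda N}\le e^{b\lambda^2}$.

Let $t^\circ$ be a boundary with $|t^\circ-\nu|\le b/2$. For a boundary $t$ with $|t-\nu|>b$, we have $\frac12|t-\nu|\le|t-t^\circ|\le\frac32|t-\nu|$. Hence
$$E[A(t)-A(t^\circ)]\ge\frac r2\big(|t-\nu|-|t^\circ-\nu|\big)-\frac r{12}|t-t^\circ|\ge\frac r{12}|t-t^\circ|.$$
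Let $N(t)$ be the centered version of $A(t)-A(t^\circ)$, and let $\lambda=r/24$. On each side of $t^\circ$, the process $\exp(-\lambda N(t)-\lambda^2|t-t^\circ|)$ is a nonnegative supermartingale starting from $1$.

If $|\tilde t-\nu|>b$, its value at $\tilde t$ is at least $\exp(r^2|\tilde t-t^\circ|/576)$. By the maximal inequality, except with probability $2e^{-z^2}$,
$$|\tilde t-\nu|\le b\qquad\text{or}\qquad b<|\tilde t-\nu|\le1152z^2/r^2 .$$
In the second case, $|\hat\nu-\nu|\le|\tilde t-\nu|+b\le2304z^2/r^2$.

In the first case, $\nu\in[t_-,t_+]$ and $\tilde t$ is one of at most three fixed boundaries. Except with probability $6e^{-z^2}$, the noise $N$ of $H(t_-,t_+)$ satisfies $|N|\le z\sqrt{8b}$ for all three. Since $\hat r\ge5r/6$,
$$|\hat\nu-\nu|\le\frac{|N-(\nu-t_-)e^--(t_+-\nu)e^+|}{\hat r}\le\frac{6z\sqrt b}r.\qquad∎$$

### 4.3 Proof of Theorem 2

Here $C$ may depend on $\alpha$ and $\varepsilon$. Fix $k\le T$ and $J$, and put
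$$g^2=\frac{\alpha^2k\Delta^2}{400\,T\sigma^2}.$$
By Lemma 7, $\|\delta'\|\ge g$ except with probability $\alpha/6$. Take $x=\ln(60/\alpha)$, and let $h$ be the least power of two that is at least $84x\sqrt k/(\varepsilon g^2)$. Then
$$h\le Cx\,nD(k),\qquad\frac1{g^2}+\frac k{ng^4}\le Cn\Psi_k.\tag{5}$$
We claim that, with probability at least $1-\alpha$,
$$|\hat\tau-\tau|\le C\Big(\Psi_k+\sqrt{x\Psi_kD(k)/J}\Big).\tag{6}$$
We may assume that $\Psi_k$ is below a small constant, since (6) is otherwise trivial. Then $n\ge1/\Psi_k$ is large, and $D(k)\le\sqrt{\Psi_k}$ is small by (1). So Lemma 3 applies, with failure probability $\alpha/6$. On its event,
$$v=\frac1a+\frac1{n-a'}\le\frac4{\varepsilon n}\le\frac1b.$$

Choose $z\ge1$ with $2z^{-2}\vee8e^{-z^2}\le\alpha/6$. Given copy 1, the vector defining $u$ is $\delta'+\sqrt v\,N$ with $N$ standard Gaussian. By Markov's inequality, except with probability $2z^{-2}$,
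$$r\ge\frac{\|\delta'\|^2-z\sqrt v\,\|\delta'\|}{\|\delta'\|+z\sqrt{vk}}.$$
Here $z\sqrt v\le g/2$, because $\Psi_k$ is small. Thus $r>0$, and (5) gives
$$r^{-2}\le Cn\Psi_k.\tag{7}$$
Given copies 1 and 2, the errors $e^\pm$ are centered with variance at most $v$. Except with probability $2z^{-2}$,
$$|e^\pm|\le z\sqrt v\le(r/12)\wedge(z/\sqrt b).$$
Lemma 4 now applies. Using (5), (7), $b\le1+h/J$ and $n\Psi_k\ge1$, we obtain (6). Including that of Lemma 2, there are six exceptional events, each of probability at most $\alpha/6$.

For an integer $K\ge1$, take $k=T\wedge K$, and let $J$ be the largest power of two not exceeding $K/k$. Then
$$\Psi_kD(k)/J\le2\Psi D(K)T/K.\tag{8}$$
By (2), (6) and (8), the run attains $\Phi(K)$. The case $\Phi(K)>1$ is trivial. The run uses at most $C'(K+(K\wedge T)\ell)$ bits, with $C'$ absolute. Part 1 follows with $K=\lfloor M/(2C')\rfloor$, and part 2 with $K=\lfloor M/(2C'\ell)\rfloor$.

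For part 3, use a first pass with $J=1$ to find $[a,a']$, $u$ and $\hat\mu^\pm$. In the second pass, regenerate copy 4 from $\omega$ and minimize $A(t)$ over all integers in $[a,a']$, using the sums themselves rather than the vectors $q$. Only the partial sums at $a$, at the present time and at the current minimizer are needed. The total memory is $O(k\ell)$.

The first bound of Lemma 4, with $b=1$, shows that $\tilde t/n$ attains $\Psi_k$. Take $k=T$. ∎

### 4.4 Proof of Theorem 3

There are $O(\ell^2)$ runs, each using $O(K\ell)$ bits. The total is at most $M$ if $C_1$ is large enough. Replacing $T$ by the next value of the form $2^j\wedge d$ enlarges the class and changes $\Phi$ by a bounded factor. We may thus assume that $T$ is one of the values used.

An entry test whose interval does not contain $\nu$ compares equal means. Since $x=3\ell$, a union bound shows that, except with probability $C/n$, every stored interval contains $\nu$ and $|e^\pm|\le\zeta$ in every run. This probability is small, because $1/n\le\Phi(M/\ell^4)\le c_0$.

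On this event, every admissible run satisfies
$$r\ge12\zeta,\qquad\frac56\le\frac{\hat r}r\le\frac76,\qquad\zeta^2\le\frac1h\le\frac1b .$$
Hence every admissible run satisfies the hypotheses of Lemma 4.

Consider the run with parameter $T$ and with $h$ chosen as in Section 4.3, now for $x=3\ell$. By (2) and the assumption of the theorem,
$$\Psi_k\le Cc_0\ell^{-4},\qquad D(k)\le C\sqrt{c_0}\,\ell^{-2}.$$
For small $c_0$, (5) gives $8xh\le\varepsilon n$. Thus Lemma 3 and (7) hold for this run, outside events of total probability at most $\alpha/2$.

We then have $a\wedge(n-a')\ge4xh$ and $\zeta^2\le8x/(\varepsilon n)$. For small $c_0$, (7) gives $r\ge16\zeta$, so the run is admissible. By (2), (5), (7) and (8), it satisfies
$$\frac1{r^2}+\frac{\sqrt b}r\le Cn\Big(\Phi(K)+\sqrt{\ell\,\Psi D(K)T/K}\Big)\le Cn\,\Phi(M/\ell^4).$$
Since $\hat r$ and $r$ are comparable in every admissible run, the selected run satisfies the same bound up to a constant. The selection does not use copy 4. Applying Lemma 4 to the selected run completes the proof. ∎

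### 4.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* The two-pass procedure of Section 4.3 uses each signal only through the $4k$ rounded coordinates of Lemma 2. These take $O(k\ell)$ bits. Choosing $k\asymp T\wedge(B/\ell)$ gives the upper bound.

For the lower bound, keep the notation of Section 4.1. Steps 1 and 2 there allow us to assume $T\ge800$ and $B<T$. Take $\theta^\pm=\pm\delta/2$ with the same prior. Compare the change-points $n_0$ and $n_0-m$, where
$$m=\Big\lfloor\frac{Tm_0}{32B}\wedge\frac n8\Big\rfloor.$$
Condition on $\omega$, and reveal all the signals except the $m$ lying between the two change-points. Let $Q$ be the law obtained by making these $m$ signals independent of each other and of the rest, with the same marginals. It is the same for both change-points.

By the chain rule, the divergence from either model to $Q$ is at most $\sum_iI(f_i(Y_i,\omega);V_i)$, the sum being over the $m$ signals. Here $V_i$ is the sum of all the other signals, each multiplied by the sign of its class. The squared correlation of $Y_i$ and $V_i$ is at most $(\gamma/4)\wedge n(\gamma/4)^2\le1/(Tm_0)$.

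By Lemma 5, each divergence is at most $mB/(Tm_0)\le1/32$. The two models are thus within total variation $1/4$, and the two-point principle concludes. ∎

*Proof of Corollary 1.* Let $T_1=d\wedge\lceil(3L/\Delta)^{1/s}\rceil$. On $\mathcal S(s,L,\Delta)$, the part of the jump beyond coordinate $T_1$ has norm at most $2\Delta/3$, and $\|\theta^\pm\|\le L$. Hence $\mathcal S(s,L,\Delta)\subset\mathcal C(T_1,\Delta/2)$, which gives the upper bounds.

Let $T_2=d\wedge\lfloor(L/(2\Delta))^{1/s}\rfloor\ge1$. The lower bounds for $\mathcal C(T_2,\Delta)$ were proved using only means supported on the first $T_2$ coordinates, with norm at most $2\Delta$. Such means belong to $\Theta(s,L)$. Finally, $T_1\asymp T_2\asymp T$, with constants depending on $s$. ∎

## 5 Appendix: information and concentration inequalities

The first lemma is the Gaussian strong data processing inequality; see Erkip and Cover (1998). Its use to limit what a short message reveals about a weak correlation is familiar from Hadar et al. (2019).

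**Lemma 5.** *Let $(U,V)$ be a centered Gaussian pair in $\mathbb R^T\times\mathbb R^T$ whose coordinate pairs are i.i.d. with correlation $\rho$. If $S$ takes finitely many values and is independent of $U$ given $V$, then $I(U;S)\le\rho^2I(V;S)$.*

*Proof.* Normalize so that $U=\rho V+\sqrt{1-\rho^2}N$, where $V$ and $N$ are standard and $N$ is independent of $(V,S)$. Let $\mathsf h$ denote differential entropy. The entropy power inequality in the form of Lieb (1978), applied conditionally on $S$, gives
$$\mathsf h(U\mid S)\ge\rho^2\mathsf h(V\mid S)+(1-\rho^2)\mathsf h(N).$$
Subtract this from $\mathsf h(U)=\mathsf h(V)=\mathsf h(N)$. ∎

**Lemma 6** (Laurent and Massart, 2000; Birgé, 2001). *Let $X$ be chi-square with $k$ degrees of freedom and noncentrality $\lambda$, and let $y>0$. If $\lambda=0$, then $P(X\ge k+2\sqrt{ky}+2y)\le e^{-y}$. For every $\lambda\ge0$,*
$$P\Big(X\le k+\lambda-2\sqrt{(k+2\lambda)y}\Big)\le e^{-y}.$$

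We have $2\sqrt{(k+2\lambda)y}\le2\sqrt{ky}+\lambda/2+4y$. So, for $y\ge1$ and $\lambda\ge21y\sqrt k$, the test of Section 3.1 fires with probability at least $1-e^{-y}$.

**Lemma 7** (Dasgupta and Gupta, 2003). *For $\Pi$ as in Section 3.1, $y\ne0$ and $0<\beta<1$,*
$$P\big(\|\Pi y\|^2\le\beta k\|y\|^2/T\big)\le(e\beta)^{k/2}.$$

## References

- Acharya, J., Canonne, C. and Tyagi, H. (2020). Distributed signal detection under communication constraints. *COLT*.
- Birgé, L. (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes Monogr. Ser.* 36.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Chen, Y., Wang, T. and Samworth, R. (2022). High-dimensional, multiscale online changepoint detection. *J. R. Stat. Soc. B* 84.
- Chen, Y., Wang, T. and Samworth, R. (2024). Inference in high-dimensional online changepoint detection. *J. Amer. Statist. Assoc.* 119. arXiv:2111.01640.
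- Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22.
- Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23.
- Erkip, E. and Cover, T. (1998). The efficiency of investment information. *IEEE Trans. Inform. Theory* 44.
- Fischer, A. and Picard, D. (2018). Convergence rates for smooth $k$-means change-point detection. arXiv:1802.07617.
- Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.
- Korostelev, A. and Lepski, O. (2008). On a multi-channel change-point problem. *Math. Methods Statist.* 17.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
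- Lieb, E. (1978). Proof of an entropy conjecture of Wehrl. *Comm. Math. Phys.* 62.
- *Memory-sample tradeoffs in high-dimensional statistics*. arXiv:2612.42591.
- Moen, P. A. J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.
- Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738.
- Pilliat, E., Carpentier, A. and Verzelen, N. (2020). Optimal multiple change-point detection for high-dimensional data. arXiv:2011.07818.
- Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* 12.
- Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* 51.
- Wang, T. and Samworth, R. (2018). High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. B* 80.
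- Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
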